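# Tight Bounds for Cyclic Gauss-Seidel Decomposition in Traffic Assignment with Polynomial Costs

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how slowly the cyclic Gauss-Seidel method can converge on traffic assignment problems with $m$ commodities whose arc costs are polynomials of degree at most $p\ge2$ with nonnegative coefficients. Started within a fixed factor of the optimal cost, the method comes within the factor $p^p+\varepsilon$ in a number of sweeps that does not depend on $m$. We construct networks and starting flows on which it stays above the factor $p^p-\varepsilon$ for $\Omega(m)$ sweeps. When it is started by incremental loading, which already guarantees the factor $p^p$, it can stay there for $\Omega(\sqrt m)$ sweeps. For starts within the factor $p^p$, its worst-case relative error after $k$ sweeps has exact order $\min\{1,m/k\}$. This order is attained on quadratic problems for which Tseng's Jacobi method with line search has relative error at most $16/k$. Shortening the steps by a factor $\theta\le1/2$ lowers the relative error at which the method can stall to exact order $\theta$.

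KEY WORDS: traffic assignment, decomposition, Gauss-Seidel method, lower bound, congestion game.

## 1. Introduction

In traffic assignment it is natural to reroute one commodity at a time while holding the others fixed, an approach that goes back to Dafermos and Sparrow [DaS69]. Tseng [Tse89] gave a decomposition algorithm with a Jacobi version and a Gauss-Seidel version, proved that the limit points of both are optimal, and applied both to this problem [Tse89, Example 5]. He gave no rates, but expected the Gauss-Seidel version to be the faster. In this paper we find the best guarantee that can be added to his convergence theorem for this application, when the costs are polynomials of degree at most $p$ with nonnegative coefficients and the commodities are rerouted optimally in a fixed cyclic order. The guarantee has a sharp threshold. From a start within a constant factor of the optimal cost, every factor above $p^p$ is reached in a bounded number of sweeps, whereas every factor strictly between $1$ and $p^p$ takes $\Theta(m)$ sweeps in the worst case. The threshold is 4 for affine delays and 3125 for delays of degree at most four. We also show that the Gauss-Seidel version can need $\Omega(m)$ times as many sweeps as the Jacobi version needs iterations.

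Two lines of earlier work are closest to ours. In the first, $p^p$ is known as the tight ratio for a *single* greedy pass from the empty network; see Farzad, Olver and Vetta [FOV08], Harks, Heinz and Pfetsch [HHP09] for affine delays, and Vinci [Vin19]. We show that this ratio remains tight after $o(\sqrt m)$ further passes. Several rounds of best responses have been studied for unsplittable players [CMS12], [FFM12], where the question is how soon some constant factor is reached. Our problem is convex, so the method cannot be trapped and a stall has to be sustained by continual motion. The second line concerns cyclic coordinate descent. Upper bounds of order $1/k$ appear in [BeT13], [HWRL17], and Sun and Ye [SuY21] showed that on a quadratic the cyclic method can be slower than gradient descent by a factor proportional to the dimension. These bounds involve Lipschitz constants, level sets or condition numbers. They do not say how large the error can remain in relation to the optimal cost. Our example in §4 builds on that of Sun and Ye.

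In §2 we state the algorithm and prove the upper bounds. In §3 we construct the networks on which it stalls near $p^p$. In §4 we prove the lower bound of order $\min\{1,m/k\}$ and compare with the Jacobi version. In §5 we treat short steps and other extensions.

We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the Euclidean inner product and norm. Inequalities between vectors are componentwise. The symbol $C_p$ denotes a constant that depends only on $p$ and may change from line to line.

## 2. A Gauss-Seidel Algorithm and Its Upper Bounds

Consider a directed network with $n$ arcs and $m$ commodities. Commodity $i$ has an origin, a destination and a demand $d_i>0$. Let $X_i\subseteq\Re^n_+$ be the set of its flows of value $d_i$ that satisfy given finite bounds $x_{ij}\le u_{ij}$. The vector $\ell=x_1+\dots+x_m$ is the *load*. The problem is

$$\begin{array}{ll}\text{Minimize}& f(x)=F(\ell)=\sum_j f_j(\ell_j)\\ \text{subject to}& x_i\in X_i,\quad i=1,\dots,m.\end{array}\tag{2.1}$$

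Throughout, $p\ge2$ is an integer and the following holds.

**Assumption A:**

(a) Each $f_j$ is a polynomial of degree at most $p$ with nonnegative coefficients, and $f_j(0)=0$.

(b) Problem (2.1) is feasible and its optimal cost $f^*$ is positive.

We fix an optimal solution $x^*$, with load $\ell^*$.

**GS Algorithm:**

*Sweep 0.* Choose $\theta\in(0,1]$ and a feasible $x^0$.

*Sweep $k$.* For $i=1,\dots,m$ in turn, let $y_i$ minimize $f$ over $X_i$ with the other commodities at their current flows, and replace $x_i$ by $x_i+\theta(y_i-x_i)$. Call the result $x^k$.

This is the GS-NPPD algorithm of [Tse89, Example 5] with cyclic order and no proximal terms. Its line search, capped at $\bar\theta$, is solved by $\theta=\min\{1,\bar\theta\}$. We take $\theta=1$ unless we say otherwise. The cost never increases along the iterates.

One way to choose $x^0$ is *incremental loading*: add the commodities to the empty network in the order $1,\dots,m$, each time minimizing the total cost with the earlier flows fixed.

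For $v,w\ge0$ and $c\ge1$ we have

$$f_j(cv)\le c^pf_j(v),\quad f_j'(cv)\le c^{p-1}f_j'(v),\quad vf_j'(v)\le pf_j(v),\quad v^2f_j''(v)\le p^2f_j(v),\tag{2.2}$$

$$f_j'(v)\,w\le(1-1/p)f_j(v)+p^{p-1}f_j(w).\tag{2.3}$$

These can be checked one monomial at a time. For (2.3), use Young's inequality in the form $qv^{q-1}w\le(1-1/q)v^q+q^{q-1}w^q$.

Our first bound does not involve $m$. Part (b) is the known one-pass bound, included for completeness.

**Proposition 1** (a) For every $x^0$ and $k\ge1$,
$$f(x^k)\le p^pf^*+(p-1)2^pf(x^0)/k.$$
(b) If $x^0$ is obtained by incremental loading, then $f(x^0)\le p^pf^*$.

**Proof:** (a) Number the steps of the first $k$ sweeps $t=1,\dots,km$. Let $s^t$ be the flow chosen at step $t$, let $v^t$ be the load just after that step, and let $v^0$ be the initial load. Put
$$A_j=\sum_t f_j'(v^t_j)s^t_j,\qquad A=\sum_jA_j.$$

Let $I$ be a set of $m$ consecutive steps ending at step $e$, so that $v^e=\sum_{t\in I}s^t$. The partial sum up to any $t\in I$ is at most $v^t$. Convexity and telescoping therefore give

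$$f_j(v^e_j)\le\sum_{t\in I}f_j'(v^t_j)s^t_j.\tag{2.4}$$

Applying (2.4) to the $k$ sweeps shows that $A\ge kf(x^k)$.

Now fix $i\in\{1,\dots,m\}$ and apply (2.4) to the disjoint sets ending at $i+m,\dots,i+(k-1)m$. Since also $v^i\le v^0+v^m$, we get

$$\sum_{r=0}^{k-1}f_j(v_j^{i+rm})\le A_j+f_j(v^0_j+v^m_j).\tag{2.5}$$

The right side does not depend on $i$.

At step $t=i+rm$, optimality gives $\langle\nabla F(v^t),s^t\rangle\le\langle\nabla F(v^t),x_i^*\rangle$. Summing over $t$ and using (2.3) and (2.5), we obtain

$$A\le\sum_j\max_i\sum_{r=0}^{k-1}f_j'(v_j^{i+rm})\,\ell_j^*\le kp^{p-1}f^*+(1-1/p)\big(A+F(v^0+v^m)\big).$$

By convexity and (2.2), $F(v^0+v^m)\le2^pf(x^0)$. Solving for $A$ proves (a).

(b) Let $v^i=x^0_1+\dots+x^0_i$. The same reasoning gives
$$F(v^m)\le\sum_i\langle\nabla F(v^i),x^0_i\rangle\le\sum_i\langle\nabla F(v^i),x_i^*\rangle\le\langle\nabla F(v^m),\ell^*\rangle,$$
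and (2.3) completes the proof. Q.E.D.

For the next bound, let $\ell$ and $\ell'$ be the loads before and after a sweep, and put $V=\ell+\ell'+\ell^*$. Every load met during the sweep is at most $\ell+\ell'$. By convexity and (2.2),

$$\sum_jf_j''(V_j)V_j^2\le\Phi,\qquad\text{where }\Phi=p^23^pf(x^0).\tag{2.6}$$

The argument below follows the scheme of [BeT13], [HWRL17], with (2.6) in place of a Lipschitz constant and a diameter.

**Proposition 2** For every $x^0$ and $k\ge1$, we have $f(x^k)-f^*\le4p^23^pf(x^0)\,m/k$.

**Proof:** Write $\Delta_k=f(x^k)-f^*$, and let $v^0,\dots,v^m$ be the loads during sweep $k$. Put
$$D_j(a,b)=f_j(a)-f_j(b)-f_j'(b)(a-b),\qquad\delta_j=\sum_{i}D_j(v_j^{i-1},v_j^i).$$
Optimality of each step gives $\sum_j\delta_j\le\Delta_{k-1}-\Delta_k$. For $a,b\in[0,V_j]$,
$$(f_j'(a)-f_j'(b))^2=2\int_b^a(f_j'(s)-f_j'(b))f_j''(s)\,ds\le2f_j''(V_j)D_j(a,b).$$
Hence $|f_j'(v_j^m)-f_j'(v_j^i)|\le(2mf_j''(V_j)\delta_j)^{1/2}$ for all $i$. By convexity, the optimality of each step, and (2.6),

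$$\begin{aligned}\Delta_k&\le\sum_i\langle\nabla F(v^m)-\nabla F(v^i),x_i^k-x_i^*\rangle\\&\le\sum_jV_j\,(2mf_j''(V_j)\delta_j)^{1/2}\le\big(2m\Phi(\Delta_{k-1}-\Delta_k)\big)^{1/2}.\end{aligned}$$

Thus $e_k=\Delta_k/(2m\Phi)\le1$ satisfies $e_k+e_k^2\le e_{k-1}$. As long as $e_k>0$, this gives $1/e_k-1/e_{k-1}\ge1/(1+e_k)\ge1/2$. Hence $e_k\le2/k$. Q.E.D.

## 3. Networks on Which the Algorithm Stalls

We now show that the factor $p^p$ in Proposition 1 cannot be lowered. In all our examples $u_{ij}=d_i$, so every commodity may use every path of the network.

We call $f_j'(\ell_j)$ the *length* of arc $j$, and we specify each arc by its length as a function of its load $v$. An arc is *free* if its length is identically zero. The following lemma lets us verify a run of the algorithm by comparing paths.

**Lemma 1** (a) Suppose that $x_i$ is carried by paths that are shortest at the load $\ell$, where $\ell$ includes $x_i$. Then $x_i$ minimizes $f$ over $X_i$.

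(b) The costs $f(x^k)$ do not depend on how ties are broken, either in the sweeps or in incremental loading.

**Proof:** Part (a) is the first-order optimality condition. For (b), two minimizers over $X_i$ agree on every arc with nonlinear cost, since such a cost is strictly convex. Hence they also incur the same total cost on the remaining arcs. Later subproblems and costs depend on $x_i$ only through these data. Q.E.D.

A *ring* with $L$ links is a directed cycle in which the links, numbered modulo $L$, alternate with free arcs. Thus the head of one link lies strictly before the tail of the next.

Our examples keep a ring fully loaded except for one gap. Each commodity enters at one side of the gap and vacates the other side, so that the gap travels around the ring. The commodity that moves then sees only about $1/p$ of the length of a fully loaded path.

Fix integers $K\ge3$, $h\ge1$ and $B\ge4K$, and put
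$$N=p(K-2)h,\qquad L=BN,\qquad M=L-N.$$
Note that

$$N/p+h=(K-1)h\le N.\tag{3.1}$$

A *unit* has three parts.

- The *main ring* has $L$ links, each of length $(v/N)^{p-1}$. The *window* $P_s$ is the path through the links $s,\dots,s+N-1$.
- There are $M$ commodities of demand 1, called *travellers*. Each has its own origin, with no incoming arcs, and its own destination, with no outgoing arcs. The arcs into the destination of traveller $i$ are free arcs from the ends of the windows $P_s$ with $s\equiv i\pmod N$.
- The *entrance* is a subnetwork that leads from the origins to the main ring and cannot be reached from that ring. It may contain the terminals of auxiliary commodities, which precede the travellers in the order.

We say that a unit *rotates for $k$ sweeps* from a given starting flow if the algorithm has a run with the following two properties. First, traveller $i$ starts on a path whose part in the main ring is $P_i$. Second, in each sweep $r=1,\dots,k$ it moves to a path whose part in the main ring is $P_{i-rN}$, and after the move this path is shortest and has length at most $N/p+h$.

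We compute the loads of such a motion. Just after traveller $i$ has moved in sweep $r$, put $s=i-rN$. Every window then carries one traveller, except for $P_{s+1},\dots,P_{s+N}$. So link $j$ has load

$$\min\{N,\operatorname{dist}(j,s+N)\},\tag{3.2}$$

where dist is the cyclic distance. With $r=0$ and $i=M$, this also describes the starting flow. Put
$$S=\sum_{v=1}^N(v/N)^{p-1}\le\min\{N,\;N/p+1\}.$$
By (3.2), the windows with index congruent to $i$ modulo $N$ have these lengths:

$$\text{the new window }P_s:\ S,\qquad\text{the old window }P_{s+N}:\ S-1,\qquad\text{all others}:\ N.\tag{3.3}$$

The task of the entrance is to make up the difference of 1 between the new window and the old one. We first show that this is all we need.

**Lemma 2** For every $\varepsilon>0$ there is a $K$, depending only on $p$ and $\varepsilon$, with the following property. Suppose that a unit rotates for $k$ sweeps, and that its entrance costs at most $16p^2Lh$ at the starting flow. Then $K^2$ copies of it can be joined into a problem for which
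$$f(x^0)\le p^pf^*,\qquad f(x^k)\ge(p^p-\varepsilon)f^*.$$
Suppose also that the starting flow of the unit arises by incremental loading, with each traveller's path shortest and of length at most $N/p+h$ just after it is added. Then $x^0$ arises by incremental loading too.

**Proof:** Arrange the copies in $K$ levels of $K$ units each, and order the commodities level by level and unit by unit. Number the units of a level $b=0,\dots,K-1$. Cut the main ring of unit $b$ into $L/h$ *segments*, where segment $g$ consists of the links
$$2bN+gh+1,\ \dots,\ 2bN+gh+h.$$
For $b<K-1$, add a free arc from the end of segment $g$ in unit $b$ to the start of segment $g$ in unit $b+1$. The $K$ segments numbered $g$ now form a path, which we call a *cross-road*. Each link of a main ring lies on exactly one cross-road.

Assign to each traveller outside the first level a cross-road of the preceding level, with at most $Kh$ travellers per cross-road. This is possible because $KM\le Kh\cdot L/h$. Add free arcs from the traveller's origin to the start of its cross-road, and from the end of that cross-road to its destination.

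We claim that every unit moves as it does in isolation. A path that leaves a main ring for the next one cannot return, and no path leads from a main ring to an entrance or to a ring of another level. So the only new origin-destination paths are those by which a traveller crosses the preceding level.

Along such a path, the segment number is unchanged on passing to the next ring, and it increases by one on passing to the next segment of the same ring. The path ends with the segment number with which it began. Hence it is either the assigned cross-road or it contains at least $L$ links.

When the traveller moves, the preceding level has finished its sweep, or its loading. By induction its $K$ main rings carry the same loads (3.2). In each of them all links have length 1 except for the same $2N-1$ consecutive ones. For fixed $a$, the positions $2bN+gh+a$, $0\le b<K$, are at least $2N$ apart, so at most one of them is exceptional. Thus the cross-road has length at least $(K-1)h$. A simple path with at least $L$ links has length at least $L-2KN\ge N$. By (3.1), neither is shorter than the traveller's intended path. Lemma 1 proves the claim.

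It remains to compare costs. A link with load $N$ costs $N/p$. Put $T=K^2LN/p$. From (3.2) and the bound on the entrances,

$$f(x^k)\ge\Big(1-\frac1K\Big)T,\qquad f(x^0)\le\Big(1+\frac{16p^2}{K-2}\Big)T.\tag{3.4}$$

Now modify $x^0$ by sending every traveller outside the first level along its cross-road. No entrance load increases. Links of the main rings have load at most $N+Kh\le3N$ in the first level, and at most $Kh$ in the other levels. Therefore

$$f^*\le\Big(p^{-p}\Big(\frac K{K-2}\Big)^p+\frac{3^p}K+\frac{16p^2}{K-2}\Big)T.$$

So $f(x^k)\ge(p^p-\varepsilon)f^*$ when $K$ is large enough.

Finally, if $f(x^0)>p^pf^*$, put an unavoidable arc of constant length in front of one origin. This adds a constant to all costs and changes no step. Choose the constant so that the starting ratio becomes exactly $p^p$. The ratio after $k$ sweeps is then at least $p^p$ times the original value of $f(x^k)/f(x^0)$. By (3.4), this is again at least $p^p-\varepsilon$ for large $K$. Q.E.D.

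Our first entrance uses constant tolls that fall by 1 from each window to the next. It works from the empty network.

**Proposition 3** For every $\varepsilon>0$ there is a $C=C(p,\varepsilon)$ such that, for each $k\ge1$, some problem with at most $Ck^2$ commodities has the following property. If $x^0$ is obtained by incremental loading, then $f(x^k)\ge(p^p-\varepsilon)f^*$.

**Proof:** Take $K$ from Lemma 2, and put $\kappa=k+1$, $h=2\kappa$ and $B=K^2h$.

From the origin of traveller $i$, an arc of constant length $\kappa+k$ leads to the start of $P_i$. A free arc leads from the same origin to the traveller's own *gate*, an arc of length $\kappa v$. For $r=1,\dots,k$, an arc of constant length $k-r$ leads from the head of the gate to the start of $P_{i-rN}$. For $0\le r\le k$, let *path $r$* be the path that enters at $P_{i-rN}$ and leaves at the end of that window. Any other path of the traveller merely runs further along the ring, so it is no shorter.

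Call traveller $i$ *early* if $i<\kappa N$. For each early traveller, attach an arc of length $\kappa v$, the *spur*, to the head of its gate, and add two auxiliary commodities.

- A *blocker* has demand $N/\kappa$. It can use either the gate followed by the spur, or a private arc of constant length $2N$.
- A *pusher* has demand $2N/\kappa$. Its only path is the spur.

The blockers come first in the order, then the pushers, then the travellers.

During loading, each blocker takes its gate and spur, whose total length becomes $2N$. Once the pusher has been added, the spur has length at least $2N$ even without the blocker. So in sweep 1 each blocker moves to its private arc, and it stays there.

When traveller $i$ is added on path 0, the links of $P_i$ have loads at most $N,N-1,\dots,1$. So path 0 has length at most
$$\kappa+k+S\le N/p+h\le N.$$
Every path $r\ge1$ has length at least $N$ at that time. For an early traveller the gate has length $N$. For any other traveller the links of $P_{i-rN}$ lie between $N$ and $i$, and these links are already fully loaded. Thus incremental loading gives the required starting flow.

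Now let traveller $i$ move to path $r$ in sweep $r\ge1$. Its gate then has load 1, so the entrance part of path $r'$ has length $\kappa+k-r'$ for every $r'=0,\dots,k$. The $k+1$ windows are distinct because $k<B$. By (3.3), paths $r$ and $r-1$ both have length $\kappa+k-r+S\le N/p+h$, and all others have length at least $N$. So the unit rotates for $k$ sweeps.

At the starting flow, the arcs of constant length cost at most $Lh$. The gates and spurs cost at most $\kappa N\cdot5N^2/\kappa=5N^3\le5p^2Lh$. Lemma 2 therefore applies. The number of commodities is at most $2K^2L\le8pK^5(k+1)^2$. Q.E.D.

To stall for $\Omega(m)$ sweeps we let the travellers use the same windows repeatedly. Constant tolls cannot decrease all the way around a cycle, so we replace them by tolls that alternate from sweep to sweep. A second, lightly damped oscillation of the algorithm produces these tolls. This gives our main result.

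**Proposition 4** For every $\varepsilon>0$ there is a $C=C(p,\varepsilon)$ such that, for each $k\ge1$, some problem with at most $Ck$ commodities and some starting flow satisfy
$$f(x^0)\le p^pf^*,\qquad f(x^k)\ge(p^p-\varepsilon)f^*.$$

**Proof:** Take $K$ from Lemma 2, and put $h=18(k+1)$ and $B=4K$.

The entrance contains a second ring, with $2h$ links of length $M(1+v)$. We replace its links $h$ and $2h$ by *lane 0* and *lane 1*, respectively. Each lane is a series of $M$ *toll arcs* of length $1+v$, joined by free arcs. Lane numbers are read modulo 2. Let $Q_s$ be the path through the links $s,\dots,s+h-1$ of this second ring.

There are $h$ auxiliary commodities, the *drivers*, each with its own terminals and with demand $6/h$. Free arcs join the origin of driver $i$ to the starts of $Q_i$ and $Q_{i+h}$, and join the ends of these two paths to its destination. Every path of driver $i$ contains one of the two.

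Free arcs lead from the origin of traveller $i$ to the tail of the $i$th toll arc in each lane. From the head of that arc in lane $e$, free arcs lead to the starts of all windows $P_{i-rN}$ with $r\equiv e\pmod2$. This is consistent because $B$ is even. Traveller $i$ starts on lane 0 and $P_i$. We show by induction on the steps that in sweep $r$ it moves to lane $r$ and $P_{i-rN}$.

We first describe the motion of the drivers. Put $\psi(\xi)=\sum_{u=0}^{h-1}(h-2u)\xi^u$, so that $\psi(1)=h$. For $\xi\ge1$, pairing $u$ with $h-u$ gives

$$\psi(\xi)=h-\sum_{1\le u<h/2}(h-2u)(\xi^{h-u}-\xi^u)\le h-(\xi-1)\sum_{1\le u<h/2}(h-2u)^2.$$

The last sum equals $h(h-1)(h-2)/6\ge h^3/12$. So $\psi$ has a root $\xi\in(1,1+12/h^2]$. Define
$$\sigma_t=\frac3h\,\xi^{-(t+h)}-\frac1{2h},\qquad1-h\le t\le kh.$$
Since $\xi^{(k+1)h}\le e^{2/3}<2$, $\psi(\xi)=0$ and $\psi(1)=h$, we have

$$\frac1h\le\sigma_t<\frac3h,\qquad\text{and}\qquad1+2\sum_{u=0}^{h-1}(h-2u)\sigma_{t-u}=0\quad(t\ge1).\tag{3.5}$$

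Give the step of driver $i$ in sweep $r$ the number $t=(r-1)h+i$. At this step, let the driver send $3/h+\sigma_t$ along $Q_t$ and $3/h-\sigma_t$ along $Q_{t+h}$. The case $r=0$ defines its starting flow.

For $r\ge1$, the path $Q_t$ contains lane $r-1$ and not lane $r$. At this time all travellers are on lane $r-1$, one on each toll arc, and they add $M$ to the length of $Q_t$. Also, $Q_t$ shares $h-u$ links with $Q_{t-u}$ and $u$ links with $Q_{t-u+h}$. So after step $t$, the length of $Q_t$ minus that of $Q_{t+h}$ is
$$M\Big(1+2\sum_{u=0}^{h-1}(h-2u)\sigma_{t-u}\Big)=0.$$
By Lemma 1, the step is optimal.

We next check the travellers. After the drivers have moved in sweep $r$, they put a load $3+\Sigma$ on lane $r-1$ and a load $3-\Sigma$ on lane $r$. Here $\Sigma$ is a sum of $h$ of the numbers $\sigma_t$, so $\Sigma\ge1$ by (3.5). Once traveller $i$ has made its intended move, its toll arc has length $5-\Sigma\le4$ in lane $r$ and length $4+\Sigma\ge5$ in lane $r-1$. By (3.3), the intended path is shortest among the paths that use just one toll arc. Its length is at most $S+4\le N/p+h$.

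Every other path continues along a lane beyond the $i$th toll arc. If it contains at least $N$ further toll arcs, or an ordinary link of the second ring, then its length is at least $N$. Otherwise it uses $a<N$ further toll arcs, enters the main ring at the start of some $P_{i+a-r'N}$, and runs at least to the end of $P_{i-r'N}$. Compare it with the path through the $i$th toll arc of the same lane and $P_{i-r'N}$. It adds $a$ arcs of length at least 1 and omits $a$ links of length at most 1, so it is no shorter. Hence the unit rotates for $k$ sweeps.

All loads on the second ring are at most 7. So the entrance costs at most $2hM(7+49/2)\le16p^2Lh$, and Lemma 2 applies. The number of commodities is $K^2(M+h)\le72pK^4(k+1)$. Q.E.D.

## 4. Comparison with the Jacobi Algorithm

The Jacobi version of [Tse89, Example 5], without proximal terms, computes all the minimizers $y_1,\dots,y_m$ at the same point $x$. It then minimizes $f$ over the feasible points of the line through $x$ and $y$. One of its iterations solves as many single-commodity problems as one sweep does.

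The next result shows that Proposition 2 is sharp, already for quadratic costs, on problems that the Jacobi version solves at a rate independent of $m$. As in [SuY21], we use a slowly decaying complex eigenvector of the sweep, for a Hessian close to the all-ones matrix. Sun and Ye perturb that matrix by a multiple of the identity. We perturb it by the overlap matrix of a ring, which lets the slow mode carry a fraction of the cost that does not vanish as $m$ grows.

**Proposition 5** Let $m\ge2$ be even, $k\ge1$ and $\theta\in(0,1]$. There is a problem with $m$ commodities and arc costs of degree at most 2, and a start with $f(x^0)\le2f^*$, for which the following hold.

(a) The GS algorithm with step $\theta$ has $f(x^k)-f^*\ge10^{-7}\,\theta\min\{1,m/k\}\,f^*$.

(b) For every $r\ge1$, the cost after $r$ Jacobi iterations from $x^0$ is at most $(1+16/r)f^*$.

**Proof:** Put $\gamma=\theta\min\{1,m/k\}/20000$. The network has a *bridge* of length $v$ and a ring with $m$ links of length $2\gamma v/m$. Each commodity has its own terminals and demand 2. Free arcs join its origin to the tail of the bridge, and the head of the bridge to its destination. In addition, an arc of constant length $m(1-\gamma/2)$ leads from the origin of commodity $i$ to the tail of link $i$, and a free arc leads from the head of link $i+m/2-1$ to its destination.

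Each commodity has two simple paths, and no minimizer over $X_i$ circulates flow around the ring. Let commodity $i$ send $1+z_i$ over the bridge and $1-z_i$ along the ring, where $|z_i|\le1$. At $z=0$ all these paths have length $m$. So $z=0$ is optimal, and

$$f=f^*+\tfrac12\langle z,Hz\rangle,\qquad f^*=(3/2-\gamma/4)m^2.$$

Here $H$ is the positive semidefinite circulant matrix whose first row is
$$c_u=1+\gamma|1-2u/m|,\qquad u=0,\dots,m-1.$$
In particular, $f-f^*\le m^2\le f^*$ on the whole cube.

(a) Ignore the bounds on $z$ for the moment, so that a sweep is a linear map. If $s_t$ is the value assigned at step $t$, then
$$\sum_{u=0}^{m-1}c_us_{t-u}+a(s_t-s_{t-m})=0,\qquad a=c_0(1/\theta-1)\ge0.$$
Let $\omega=\exp(2\pi\sqrt{-1}/m)$. We seek a solution $s_t=\zeta^{-t}$ with $\zeta=\omega e^{w/m}$ and $|w|\le20\gamma\le10^{-3}$. On this disc,
$$3/m\le|1-\zeta|\le7/m,\qquad\operatorname{Re}(1-\zeta)\ge-|1-\zeta|/2.$$
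After multiplication by $1-\zeta$, the equation for $\zeta$ becomes

$$(1-e^w)\big(1+a(1-\zeta)\big)+\gamma(1-\zeta)\sum_{u=0}^{m-1}|1-2u/m|\,\zeta^u=0.\tag{4.1}$$

We have $|1+a(1-\zeta)|^2\ge1-a|1-\zeta|+a^2|1-\zeta|^2\ge3/4$. So on the circle $|w|=20\gamma$, the first term of (4.1) has modulus at least $16\gamma$, while the second has modulus at most $8\gamma$. The first term vanishes at $w=0$. By Rouché's theorem, (4.1) has a root $w$ in the disc.

Put $Z_i=\zeta^{-i}$ for $i=1,\dots,m$, and $\lambda=e^{-w}$. A sweep maps $Z$ to $\lambda Z$. Moreover, $|1-\lambda|\le21\gamma$ and $|Z_i-\omega^{-i}|\le0.01$.

The vector with components $\omega^{-i}$ is an eigenvector of $H$. Its eigenvalue is
$$\frac{2\gamma}m\Big|\sum_{u=0}^{m/2-1}\omega^u\Big|^2=\frac{2\gamma}{m\sin^2(\pi/m)}\ge\frac{2\gamma m}{\pi^2}.$$
Projecting $Z$ on this eigenvector gives $\bar Z^THZ\ge\gamma m^2/6$.

A step that changes a coordinate by $\delta$ lowers $\langle z,Hz\rangle$ by $c_0(2/\theta-1)\delta^2$. Summing this over one sweep, for the real and the imaginary part of $Z$, yields
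$$(1-|\lambda|^2)\,\bar Z^THZ=c_0(2/\theta-1)|1-\lambda|^2\|Z\|^2\le1000\,\gamma^2m/\theta.$$
Hence $0\le1-|\lambda|^2\le6000\gamma/(\theta m)$, and so $|\lambda|^{2k}\ge1/2$.

Consider the two real trajectories $\frac12\operatorname{Re}(\lambda^rZ)$ and $\frac12\operatorname{Im}(\lambda^rZ)$. All their coordinates, and all the unconstrained coordinate minimizers met along them, have modulus at most $0.505(1+21\gamma/\theta)<1$. So both are runs of the GS algorithm. For at least one of them,
$$f(x^k)-f^*\ge\frac1{16}|\lambda|^{2k}\,\bar Z^THZ\ge\frac{\gamma m^2}{192}\ge\frac{\gamma f^*}{288}.$$
This proves (a).

(b) Fix any $z$ in the cube, and put $\Delta=\langle z,Hz\rangle/2$ and $g=Hz$. The component $\delta_i$ of the Jacobi direction minimizes $g_i\delta_i+c_0\delta_i^2/2$ subject to $|z_i+\delta_i|\le1$. Put $G=-\langle g,\delta\rangle$. The optimality conditions give $G\ge c_0\|\delta\|^2$. Comparison with the direction $-\tau z$ gives $G\ge2\tau\Delta-\tau^2m$ for all $\tau\in[0,1]$. Therefore
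$$G\ge\min\{\Delta,\Delta^2/m\},\qquad\langle\delta,H\delta\rangle\le c_0\Big(\sum_i|\delta_i|\Big)^2\le\min\{mG,8m^2\}.$$

If $\Delta\le m$, the stepsize $1/m$ lowers the cost by at least $G/(2m)\ge\Delta^2/(2m^2)$. If $\Delta>m$, the stepsize $\Delta/(8m^2)\le1$ lowers it by at least $\Delta^2/(16m^2)$. The line search does at least as well. So, until the optimum is reached, each iteration raises $1/\Delta$ by at least $1/(16m^2)$. Since $m^2\le f^*$, this proves (b). Q.E.D.

[Suppose that we set $u_{ij}=0$ off the two paths of commodity $i$. Then $X_i$ is a segment, and an uncapped line search along any descent direction minimizes over $X_i$. So part (a) with $\theta=1$ holds for the GS-NPPD algorithm with $\bar\theta=\infty$, however its strongly monotone functions are chosen.]

We can now collect the results for $\theta=1$. Fix $\Gamma\ge p^p$. Let $R(k,m)$ be the supremum of $f(x^k)/f^*$ over all problems with at most $m$ commodities and all starts with $f(x^0)\le\Gamma f^*$. Let $R_0(k,m)$ be the same supremum for starts obtained by incremental loading.

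**Corollary 1** (a) For $m\ge2$ and $k\ge1$, $R(k,m)-1=\Theta(\min\{1,m/k\})$, with constants that depend only on $p$ and $\Gamma$.

(b) If $k\to\infty$ and $k/m\to0$, then $R(k,m)\to p^p$.

(c) If $k\ge1$ and $k^2/m\to0$, then $R_0(k,m)\to p^p$.

**Proof:** Part (a) follows from $R\le\Gamma$ and Propositions 2 and 5. Part (b) follows from Propositions 1(a) and 4, and part (c) from Propositions 1(b) and 3. Q.E.D.

## 5. Extensions

In [Tse89] the cap on the line search serves to keep successive iterates close in the convergence proof. It also controls the level at which the algorithm can stall. The idea that short steps make a cyclic order effective for nonnegative flows is due to Radzik [Rad97] and to Villavicencio and Grigoriadis [ViG96]. In our setting it gives the following bound.

**Proposition 6** If $\theta\le1/2$, then for every $x^0$ and $k\ge1$,
$$f(x^k)-f^*\le C_p\big(\theta+(\theta k)^{-1/2}\big)f(x^0).$$

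**Proof:** Let a sweep take $x$ to $x'$, with loads $\ell$ and $\ell'$. Since $x_i'\ge(1-\theta)x_i$, every load $v$ met during the sweep satisfies $(1-\theta)\ell\le v\le\ell'/(1-\theta)$. With $\beta=(1-\theta)^{p-1}$, (2.2) then gives
$$\beta\nabla F(\ell)\le\nabla F(v)\le\beta^{-1}\nabla F(\ell').$$

Fix $\tau\in(0,1]$. By convexity, the step of commodity $i$ lowers the cost by at least $\theta$ times the decrease obtained by moving to $x_i+\tau(x_i^*-x_i)$. Apply Taylor's theorem to each of these moves and sum over $i$. Since $\sum_i(x_{ij}-x^*_{ij})^2\le V_j^2$, (2.6) gives
$$f(x)-f(x')\ge\theta\tau\big(\beta\langle\nabla F(\ell),\ell\rangle-\beta^{-1}\langle\nabla F(\ell'),\ell^*\rangle\big)-\theta\tau^2\Phi/2.$$

We have $\langle\nabla F(\ell'),\ell'-\ell^*\rangle\ge f(x')-f^*\ge0$. Together with (2.2), this shows that both inner products in the display lie in $[0,pf(x^0)]$. Also, $1-\beta$ and $\beta^{-1}-1$ are at most $C_p\theta$. Summing over $k$ sweeps therefore yields
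$$f(x^0)\ge\theta\tau\big(k(f(x^k)-f^*)-pf(x^0)-C_pk\theta f(x^0)\big)-k\theta\tau^2\Phi/2.$$
Hence $f(x^k)-f^*\le C_p(\theta+\tau+1/(\theta\tau k))f(x^0)$. If $\theta k\ge1$, take $\tau=(\theta k)^{-1/2}$. Otherwise the claim is trivial. Q.E.D.

By Propositions 5 and 6, if $\theta\le1/2$ and $\theta^{-3}\le k\le m$, then the worst relative error over starts with $f(x^0)\le\Gamma f^*$ is $\Theta(\theta)$. So a fixed cap lowers the level of the stall but cannot remove it.

Tseng omits the proximal terms only for strictly convex arc costs, whereas our networks contain arcs of constant length. This difference does not matter. Add $\eta v^2$ to every arc cost and let $\eta\downarrow0$. The sets $X_i$ are compact, and every limit of runs of $k$ sweeps is a run for the original problem. By Lemma 1(b) the costs $f(x^k)$ converge, and so does $f^*$. Hence the lower bounds of Propositions 3, 4 and 5(a) hold for strictly convex costs, with arbitrarily small changes in the constants.

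Two questions remain open. We do not know whether the range $k=o(\sqrt m)$ in Corollary 1(c) can be widened to $k=o(m)$; Proposition 2 shows that it can go no further. Also, the order of the commodities is part of each of our examples, and we have not determined the worst case when the best fixed order may be chosen for the given network.
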